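# On the necessity of depth for expressing distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Depth is known to help neural nets compute functions. A generative model has an easier job: it only has to reproduce a distribution, and it may choose both the latent dimension and the way latents are matched to samples. Lee, Ge, Ma, Risteski and Arora (2017) asked whether compositions of Barron functions remain more expressive than Barron functions in this setting.

We show that they do. We give an explicit distribution in the unit ball of $\mathbb R^{k^4}$ that is generated by two $\mathrm{poly}(k)$-Barron functions, and approximately by a ReLU net of polynomial size with two hidden layers. Every generator with Barron constant at most $\exp(c\log^{6/5}k)$, applied to a Gaussian of any dimension, has Wasserstein error at least $1-o(1)$. This is no better than always outputting zero. The same holds for nets with one hidden layer whose width and weights obey this bound.

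The lower bound applies to every distribution that is spread over exponentially many nearly orthogonal modes.

## 1 Introduction

GANs and variational autoencoders produce samples by passing Gaussian noise through a neural net. The nets used in practice are deep. Lee et al. [LGMRA17] gave a sufficient condition for such a net to succeed: if a distribution is obtained by applying $l$ Lipschitz Barron functions in succession, then a small net with $l$ hidden layers approximates it in the Wasserstein distance $W_2$. They also found a composition of two Barron functions that is not Barron. Whether a similar separation holds for *distributions* was left open [LGMRA17, §4].

A separation for functions does not settle this, because a generator need not compute the map that defined the target. For example, take $k$ uniform signs together with their product. This distribution can be sampled as $(y_1,\,y_1y_2,\dots,y_{k-1}y_k,\,y_k)$, so a long parity is never computed. A lower bound has to exclude every such reparametrization, in every latent dimension. This paper addresses the resulting question: is depth ever necessary for generating a distribution efficiently?

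### 1.1 Our work

We prove that shallow generators cannot fit distributions with many well-separated modes (Theorem 3.1). Suppose $\nu$ is supported on unit vectors with pairwise inner products at most $1/k$ in absolute value, and no atom has mass above $2^{-k}$. Then a one-hidden-layer generator of size $k^{c(\log k)^{1/5}}$ is almost uncorrelated with $\nu$ under *every* coupling. Neither the latent dimension nor the output dimension enters the bound.

A small-bias binary code gives such a $\nu$, and two hidden layers generate it: the first turns Gaussians into bits, and the second encodes them. This answers the question of Lee et al. (Corollary 3.2). The error is constant, the target lies in the unit ball, and all parameters of the deep generator are polynomial. The shallow generator may have a far larger Lipschitz constant than the deep one.

The main tool is a Fourier bound for maps whose values are sparse combinations of nearly orthogonal vectors (Theorem 4.1). We build local filters that split any small set of frequencies into much shorter lists while nearly preserving sparsity, and then we recurse.

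### 1.2 Related work

For function approximation, two hidden layers can be exponentially more efficient than one [ES16, Dan17], including under Gaussian and product measures [BGO26, ZR26]. One of the hard functions in [ZR26] is a parity of signs, like each coordinate of our deep generator. Telgarsky [Tel16] and Safran [Saf26] separate larger depths using exponentially large Lipschitz constants or domains. With polynomially bounded parameters, separations beyond depth 4 would imply new threshold circuit lower bounds [VS20]. In all these results the input–output correspondence is fixed.

For generators, Bailey and Telgarsky [BT18] obtain lower bounds by counting affine pieces when the latent dimension is smaller than that of the target. Gaussian isoperimetry shows that fitting separated modes requires a large Lipschitz constant [SBDD22, ITMP23]. That obstruction applies to all depths equally, and a polynomial Lipschitz constant overcomes it for our target. We know of no earlier superpolynomial separation between generator depths with unrestricted latent dimension, constant error and polynomially bounded parameters.

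The complexity of sampling has been studied for Boolean circuits [Vio12]. Closest to our work is the theorem of Lovett and Viola [LV12] that $\mathrm{AC}^0$ cannot sample good codes. We take from them the use of a code as the target and of hypercontractivity on the preimages of codewords. Their proof needs the sampler to have low sensitivity, which Barron functions need not have. In fact, one Barron function does generate our code from uniform *bits*.

We also use standard tools: Maurey's sampling argument as in [Bar93], ball growing as in [Awe85], and the code of [AGHP92]. Lemma 4.4 was suggested by the "pretty good measurement" of quantum information [HW94].

**Organization of the paper.** Section 2 defines shallow generators. Section 3 states the main theorem, derives the separation, and reduces the theorem to a Fourier estimate. Section 4 proves the core of that estimate. Gaussian background and the remaining proofs are in the appendices.

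### 1.3 Notation and definitions

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$ and $B_d$ the unit ball. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|$ for the $L^2(\gamma)$ norm. The law of $F(Z)$ for $Z\sim\mu$ is $F_\#\mu$. The distance $W_p(\mu,\nu)$ is the infimum of $(\mathbb E|X-Y|^p)^{1/p}$ over couplings $(X,Y)$ of $\mu$ and $\nu$.

Put $\chi_w(x)=e^{i\langle w,x\rangle}$ and $\widehat G(w)=\mathbb E_\gamma[G\,\overline{\chi_w}]$. Let $\Pi_{\le m}$ be the orthogonal projection onto polynomials of degree at most $m$. The noise operator is $T_\rho f(y)=\mathbb E_{z\sim\gamma}f(\rho y+\sqrt{1-\rho^2}\,z)$. Both act coordinatewise on vector-valued functions.

**Definition 1.1.** A finitely supported distribution on the unit sphere of $\mathbb R^n$ is **$k$-scattered** if every atom has mass at most $2^{-k}$ and distinct atoms $v,v'$ satisfy $|\langle v,v'\rangle|\le 1/k$.

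## 2 Barron functions and shallow generators

**Definition 2.1.** A function $f:rB_d\to\mathbb R$ is **$C$-Barron** if
$$f(x)=f(0)+\int(e^{i\langle\omega,x\rangle}-1)\,d\mathfrak m(\omega)$$
on $rB_d$, for a complex measure $\mathfrak m$ on $\mathbb R^d\setminus\{0\}$ with $r\int|\omega|\,d|\mathfrak m|\le C$. A vector-valued map is $C$-Barron if each coordinate is.

Lee et al. take $\mathfrak m$ to have a density. Allowing measures, as Barron does, only strengthens a lower bound. The next definition covers both Barron functions and finite nets.

**Definition 2.2.** A map $F:\mathbb R^d\to\mathbb R^n$ is **$S$-shallow** if
$$F(z)=b+S\,\mathbb E_\theta\big[e_\theta\,\varphi_\theta(\langle u_\theta,z\rangle)\big],$$
where $\theta$ is a random parameter, $b\in\mathbb R^n$, $|e_\theta|\le1$, $|u_\theta|=1$, and $\varphi_\theta:\mathbb R\to\mathbb R$ is 1-Lipschitz with $\varphi_\theta(0)=0$.

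**Lemma 2.3.**

1. A net $z\mapsto b_0+\sum_j c_j\sigma_j(\langle w_j,z\rangle+b_j)$ is $S$-shallow for every $S\ge\sum_j|c_j||w_j|\operatorname{Lip}(\sigma_j)$.
2. A $C$-Barron map $rB_d\to\mathbb R^n$ is the restriction of an $(nC/r)$-shallow map.

*Proof.* For (1), subtract the value at $0$ and normalize each term. For (2), taking real parts writes each coordinate as
$$f(0)+\int\frac{\cos(\langle\omega,x\rangle+\vartheta_\omega)-\cos\vartheta_\omega}{|\omega|}\;|\omega|\,d|\mathfrak m|(\omega).$$
The fraction is a 1-Lipschitz ridge function vanishing at $0$. Sum over the $n$ coordinates. ∎

We use shallowness only through the following consequence, proved in Appendix B.1.

**Lemma 2.4.** Let $F$ be $S$-shallow, with $S$ larger than an absolute constant. There is a trigonometric polynomial $P=\sum_jp_j\chi_{w_j}$ with at most $S^9$ terms, $p_j\in\mathbb C^n$, such that
$$\|F-P\|\le 2/S,\qquad |w_j|\le S^9,\qquad \sum_j|p_j|\le\|F\|+S^9 .$$

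## 3 A lower bound for shallow generators

### 3.1 Main theorem

Throughout, $\lambda=\exp(-\log^{4/5}k)$.

**Theorem 3.1 (Main theorem).** There is an absolute constant $c>0$ such that the following holds for all sufficiently large $k$ and all $d,n$. Let $\nu$ be a $k$-scattered distribution on $\mathbb R^n$. Let $F:\mathbb R^d\to\mathbb R^n$ be $S$-shallow with $S\le\exp(c\log^{6/5}k)$. Then every coupling $(Z,X)$ of $\gamma$ and $\nu$ satisfies
$$|\mathbb E\langle F(Z),X\rangle|\le\lambda(\|F\|+1).\tag{1}$$
Consequently,
$$W_2(F_\#\gamma,\nu)\ge1-3\lambda,\qquad W_1(F_\#\gamma,\nu)\ge1-\lambda(\|F\|+1).$$

The map $F\equiv0$ has error $1$, so the $W_2$ bound is sharp up to $o(1)$. By the triangle inequality, a constant lower bound persists when the modes are blurred. For instance, it holds for the Gaussian mixture $\nu*N(0,I/4n)$.

### 3.2 Separation between Barron generators and their compositions

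Barron constants are defined on bounded sets. Let $\mu_{d,r}$ therefore denote $\gamma$ conditioned on $rB_d$.

**Corollary 3.2.** Let $k$ be a large power of $2$, let $r_k=\sqrt k+\log k$, and let $M=\exp(\frac c4\log^{6/5}k)$. There is an explicit distribution $\nu^*$ on the unit ball of $\mathbb R^{k^4}$ with the following properties.

1. (Two Barron functions suffice.) $\nu^*=(f_2\circ f_1)_\#\mu_{k,r_k}$. Here $f_1:\mathbb R^k\to[0,1]^k$ is $k^6$-Barron on $r_kB_k$, and $f_2$ is $r$-Barron on $rB_k$ for every $r$.
2. (Two hidden layers suffice.) A ReLU net $g$ with two hidden layers, $O(k^5)$ nodes and weights of size $O(k^5)$ has $W_2(g_\#\gamma,\nu^*)\le2/k$.
3. (One Barron function does not.) For all $d$, all $r\ge\sqrt d+\log k$ and all $M$-Barron maps $F$ on $rB_d$,
$$W_2(F_\#\mu_{d,r},\nu^*)\ge1-o(1).$$
4. (One hidden layer does not.) Let $F$ be a net as in Lemma 2.3(1), of any input dimension. If its width and all of $|c_j|$, $|w_j|$, $\operatorname{Lip}(\sigma_j)$ are at most $M$, then $W_2(F_\#\gamma,\nu^*)\ge1-o(1)$.

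The $o(1)$ terms depend only on $k$.

*Proof.* Let $q=k^2$. Following [AGHP92], for $\alpha,\beta\in\mathbb F_q$ let $a_{\alpha\beta}\in\{0,1\}^k$ have entries $\operatorname{Tr}(\beta\alpha^{j-1})$, $1\le j\le k$, where $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ is the trace. For $x\in\{0,1\}^k$ put
$$v_x=k^{-2}\big((-1)^{\langle a_{\alpha\beta},x\rangle}\big)_{\alpha,\beta}.$$
Averaging over $\beta$ shows that $\langle v_x,v_{x'}\rangle$ is the fraction of $\alpha$ with $\sum_j(x_j-x'_j)\alpha^{j-1}=0$. For $x\ne x'$ this is at most $(k-1)/q<1/k$. So the uniform distribution $\nu$ on the $v_x$ is $k$-scattered.

Let $\Phi$ be the normal distribution function, and define $\nu^*$ as in (1) with
$$f_1(z)=\big(\Phi(k^5z_j)\big)_j,\qquad f_2(y)=k^{-2}\big(\cos\pi\langle a_{\alpha\beta},y\rangle\big)_{\alpha,\beta}.$$
A coordinate of $f_1$ has $\int|\omega|\,d|\mathfrak m|=k^5/\sqrt{2\pi}$, and a coordinate of $f_2$ has $\int|\omega|\,d|\mathfrak m|\le\pi k^{-3/2}$. This proves (1).

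The vector $x(z)=(\mathbf 1[z_j>0])_j$ is uniform under both $\gamma$ and $\mu_{k,r_k}$. We have $f_2(x)=v_x$, $\operatorname{Lip}(f_2)\le\pi\sqrt k$, and $\mathbb E_\gamma|f_1(z)-x(z)|^2\le k^{-4}$. Conditioning on the ball at most doubles this expectation. Hence $W_2(\nu^*,\nu)\le\sqrt2\,\pi k^{-3/2}\le1/k$.

For (2), the first layer computes $y_j=\mathrm{ReLU}(k^5z_j)-\mathrm{ReLU}(k^5z_j-1)$. Then $y=x(z)$ except with probability at most $k^{-4}$. The second layer applies the piecewise linear interpolant of $t\mapsto k^{-2}(-1)^t$ on $\{0,\dots,k\}$ to each $\langle a_{\alpha\beta},y\rangle$. The output lies in the unit ball, so $W_2(g_\#\gamma,\nu)\le2k^{-2}$.

Part (4) follows from Lemma 2.3 and Theorem 3.1 with $S=M^4$.

For (3), extend $F$ to an $S$-shallow map with $S=k^4M\le M^4$. Minkowski's inequality bounds the $L^4$ norm of $F-F(0)$ by $2S$ under both $\gamma$ and $\mu_{d,r}$. These measures can be coupled to agree except with probability $\gamma(|z|>r)\le e^{-\log^2k/2}$. By Cauchy–Schwarz,
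$$W_2(F_\#\gamma,F_\#\mu_{d,r})\le4Se^{-\log^2k/8}=o(1).$$
Now apply Theorem 3.1. ∎

### 3.3 Proof of main theorem

For the rest of the paper, fix a small absolute constant $c_1>0$, chosen in Section 4.4, and put
$$s=\exp(c_1\log^{6/5}k),\qquad L=\lceil\sqrt{\log s}\,\rceil .$$
We assume $k$ is large. Constants in $O(\cdot)$ are absolute. Note that $e^{O(L)}=\lambda^{-o(1)}=k^{o(1)}$.

Fix a finite family of unit vectors $(v_a)$ with $|\langle v_a,v_{a'}\rangle|\le1/k$ for $a\ne a'$. Theorem 3.1 reduces to the following statement.

**Theorem 3.3.** Let $G:\mathbb R^d\to\{v_a\}$ be measurable and take each value with probability at most $2^{-k}$. Let $P=\sum_jp_j\chi_{w_j}$ have at most $s$ terms, with all $|w_j|\le s$. Then
$$|\mathbb E_\gamma\langle P,G\rangle|\le\lambda^2\|P\|+s^{-2}\sum_j|p_j| .$$

Section 4 proves the key estimate, for well-separated frequencies. Appendix B.2 deduces Theorem 3.3 from it.

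*Proof of Theorem 3.1.* Take $c=c_1/9$. We may increase $S$ to $s^{1/9}$. Append one Gaussian coordinate to $Z$, which $F$ ignores, and use it to sample $X$ given $Z$. Then $X=G(Z)$ for a map $G$ as in Theorem 3.3. With $P$ from Lemma 2.4,
$$|\mathbb E\langle F(Z),X\rangle|\le \frac2S+\lambda^2\Big(\|F\|+\frac2S\Big)+s^{-2}(\|F\|+s)\le\lambda(\|F\|+1).$$
This is (1). It gives
$$\mathbb E|F(Z)-X|^2\ge1+\|F\|^2-2\lambda(\|F\|+1)\ge1-3\lambda,$$
which proves the $W_2$ bound. The $W_1$ bound follows from $|F(Z)-X|\ge1-\langle F(Z),X\rangle$. ∎

## 4 A Fourier bound for sparse maps

We enlarge the class of maps into $\{v_a\}$ to a class that is approximately preserved by filtering.

A map $G=\sum_a\psi_av_a$, with complex-valued $\psi_a\in L^2$, is **$(t,\eta)$-sparse** if there are sets $A_a$ such that:

- $\psi_a$ vanishes outside $A_a$;
- every point lies in at most $t$ of the sets $A_a$;
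- every $A_a$ has measure at most $\eta$.

The representation is part of the data. The **energy** of $G$ is $\mathcal E(G)=\sum_a\|\psi_a\|^2$. For $t\le k$, Cauchy–Schwarz gives $\|G\|^2\le(1+t/k)\mathcal E(G)\le2\mathcal E(G)$.

A set of frequencies is **separated** if its points are at distance at least $\log s$ from one another.

**Theorem 4.1.** Let $G$ be $(1,e^{-\sqrt k})$-sparse. Let $\Gamma\subset sB_d$ be separated, with $|\Gamma|\le s$. Then
$$\sum_{w\in\Gamma}|\widehat G(w)|^2\le\lambda^5\,\mathcal E(G).$$

The proof has four steps. We first remove the frequencies near a low-dimensional subspace, so that the remaining directions are well spread (§4.1). We then find tensors of low order that sort these directions into short lists (§4.2). The tensors define filters that keep $G$ essentially sparse (§4.3). Each round shortens the lists by a factor $k^{1/5}$ at a cost of only $e^{O(L)}$, and we recurse (§4.4).

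We use two facts from Appendix A: sparse maps have little low-degree weight (Lemma A.1), and separated frequencies satisfy a Bessel inequality (Lemma A.2).

### 4.1 Frequencies near a subspace

Write $w_V$ for the orthogonal projection of $w$ onto a subspace $V$.

**Lemma 4.2.** For every finite $\Gamma\subset s^2B_d$ there is a subspace $U$ with $\dim U\le k^{1/3}$ such that, with $V=U^\perp$, every unit vector $e\in V$ satisfies
$$\sum_{w\in\Gamma:\,|w_V|\ge1}\Big\langle\frac{w_V}{|w_V|},e\Big\rangle^2\le2|\Gamma|k^{-1/4}.\tag{2}$$

*Proof.* Start with $U=0$. While some unit $e\in V$ has
$$\sum_{w\in\Gamma}\frac{\langle w,e\rangle^2}{1+|w_V|^2}>|\Gamma|k^{-1/4},$$
add $e$ to $U$. Since $\log(1-x)\le-x$, each step lowers $\sum_w\log(1+|w_V|^2)$ by more than $|\Gamma|k^{-1/4}$. So there are at most $k^{1/4}\log(1+s^4)\le k^{1/3}$ steps. The stopping condition implies (2). ∎

**Lemma 4.3.** Let $\dim U\le k^{1/3}$ and $V=U^\perp$. Let $\Gamma\subset s^2B_d$ be separated, with $|\Gamma|\le s$ and $|w_V|\le k^{1/8}$ for all $w\in\Gamma$. If $G$ is $(\sqrt k,e^{-\sqrt k/2})$-sparse, then
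$$\sum_{w\in\Gamma}|\widehat G(w)|^2\le10k^{-1/2}\mathcal E(G).$$

*Proof.* Let $K=\dim U$, and tile $U$ by cubes of side $s^{-5}$. Keep the cubes of Gaussian measure at least $s^{-7K-4}$. At most $s^{7K}$ cubes meet $[-s,s]^K$, so the discarded cubes have total measure at most $2s^{-4}$.

Put $D=\lceil4k^{1/4}\rceil$. Consider the functions that vanish when $x_U$ is in a discarded cube and that, over each kept cube, are polynomials of degree at most $D$ in $x_V$ alone. Let $Q$ be the orthogonal projection onto this space.

For $w\in\Gamma$, the function $\chi_{w_U}$ varies by at most $s^{-2}$ on a cube. By (6) in Appendix A, the weight of $\chi_{w_V}$ above degree $D$ is at most $2^{-D}e^{k^{1/4}}\le e^{-k^{1/4}}$. Hence $\|\chi_w-Q\chi_w\|\le1/s$. Lemma A.2 gives
$$\sum_w|\widehat G(w)|^2\le2\sum_w|\widehat{QG}(w)|^2+\frac2s\|G\|^2\le4\|QG\|^2+\frac4s\mathcal E(G).$$

Conditioned on a kept cube, $G$ is $(\sqrt k,\eta)$-sparse with $\eta=s^{7K+4}e^{-\sqrt k/2}\le e^{-\sqrt k/3}$. Apply Lemma A.1 there, with the cube as $Y$ and $\rho=1-1/(2D)$. Then $\rho^{-D}\le2$ and $\eta^{(1-\rho)/(1+\rho)}\le e^{-\Omega(k^{1/4})}$. Summing over the cubes gives $\|QG\|^2\le(2+o(1))k^{-1/2}\mathcal E(G)$. ∎

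### 4.2 Sorting directions with tensors

A family of real symmetric $m$-tensors $(q_j)$ is **Bessel** if $\sum_j\langle q_j,T\rangle^2\le|T|^2$ for every $m$-tensor $T$. Put
$$\beta=\frac{s^{-1/(L-1)}}{4L^2}=e^{-O(L)}.$$

**Lemma 4.4.** Let $u_1,\dots,u_N$ be unit vectors in $V$, with $1\le N\le s$. There are $1\le m<L$, a Bessel family $q_1,\dots,q_N$ of symmetric $m$-tensors on $V$, and a set $I$ of at least $\beta N/4$ indices, such that
$$\sum_{j:\,\langle u_j,u_l\rangle^2\ge\beta/2}\langle q_j,u_l^{\otimes m}\rangle^2\ge\frac\beta4\qquad\text{for all }l\in I.\tag{3}$$

*Proof.* For $1\le m\le L$ let $M_m$ be the matrix with columns $u_l^{\otimes m}$. The eigenvalues of $M_mM_m^\top$ sum to $N$. Let $R_m$ be the least number of them whose sum is at least $mN/L$. Since $1\le R_m\le N$, some $m<L$ satisfies
$$R_{m+1}\le s^{1/(L-1)}R_m.$$
Fix this $m$ and write $\phi_l=u_l^{\otimes m}$.

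Let $\Pi$ project onto the orthogonal complement of the top $R_m-1$ eigenvectors of $M_mM_m^\top$. The remaining eigenvalues are at most $N/R_m$. So the tensors $q_j=\sqrt{R_m/N}\,\Pi\phi_j$ form a Bessel family. By the minimality of $R_m$,
$$A:=\sum_l|\Pi\phi_l|^2\ge(1-m/L)N.$$

Let $\alpha$ be the $N\times N$ orthogonal projection onto the top $R_{m+1}$ right singular vectors of $M_{m+1}$. Then $\sum_{j,l}\alpha_{jl}^2=R_{m+1}$, and
$$\sum_l\Big|u_l^{\otimes(m+1)}-\sum_j\alpha_{jl}u_j^{\otimes(m+1)}\Big|^2\le A':=\Big(1-\frac{m+1}L\Big)N.$$
Contract the last slot of the $l$th tensor with $u_l$. This does not increase its norm, so
$$\sum_l\Big|\phi_l-\sum_j\alpha_{jl}\langle u_j,u_l\rangle\phi_j\Big|^2\le A'.$$
Take the inner product of the $l$th difference with $\Pi\phi_l$ and sum over $l$. By Cauchy–Schwarz,
$$\sum_{j,l}\alpha_{jl}\langle u_j,u_l\rangle\langle\Pi\phi_j,\phi_l\rangle\ge A-\sqrt{AA'}\ge\frac{A-A'}2\ge\frac N{2L}.$$
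Cauchy–Schwarz in $(j,l)$ now yields
$$\sum_{j,l}\langle u_j,u_l\rangle^2\langle q_j,\phi_l\rangle^2\ge\frac{R_m}N\cdot\frac{N^2}{4L^2R_{m+1}}\ge\beta N.$$

By the Bessel property, the pairs with $\langle u_j,u_l\rangle^2<\beta/2$ contribute at most $\beta N/2$. So the left sides of (3), summed over all $l$, total at least $\beta N/2$. Each is at most $1$. Therefore at least $\beta N/4$ of them are at least $\beta/4$. ∎

### 4.3 Filters that preserve sparsity

**Lemma 4.5.** Let $r\ge k^{1/8}$, $1\le m\le L$ and $0<\tau<1$. Let $(q_j)$ be a Bessel family of symmetric $m$-tensors on a subspace $V$, and let $G$ be $(t,\eta)$-sparse. There are maps $G_j=H_j+E_j$ and a linear map $w\mapsto w'$, with $|w|\le|w'|\le2|w|$, such that the following hold.

1. Each $H_j$ is $(t/\tau,\eta/\tau)$-sparse, and $\sum_j\mathcal E(H_j)\le\mathcal E(G)$.
2. $\sum_j\|E_j\|^2\le3^m(\sqrt\tau+t/k)\,\mathcal E(G)$.
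3. If $r<|w_V|\le2r$ and $u=w_V/|w_V|$, there is a scalar $\sigma_w$ with $|\sigma_w|\ge e^{-4m}$ such that
$$\sum_j\big|\widehat{G_j}(w')-\sigma_w\langle q_j,u^{\otimes m}\rangle\widehat G(w)\big|^2\le m25^mk^{-1/4}\,\|\Pi_{\le m}(G\overline{\chi_w})\|^2 .$$

*Proof.* Let $U=V^\perp$, $\delta=\sqrt m/r$ and $\rho=\sqrt{1-\delta^2}$. Then $\delta^2\le mk^{-1/4}\le1/2$. Take independent standard Gaussians $y\in\mathbb R^d$ and $z\in V$, and put
$$x=y_U+\rho y_V+\delta z\sim\gamma.$$
Let $h_j(z)=\langle q_j,\mathrm{He}_m(z)\rangle/\sqrt{m!}$, where $\mathrm{He}_m$ is the Hermite tensor on $V$ (Appendix A). By (5) and the Bessel property, every $f$ on $V$ satisfies
$$\sum_j|\mathbb E_z[h_jf]|^2\le\|\Pi_{\le m}f\|^2.\tag{4}$$
Define
$$G_j(y)=\mathbb E_z[h_j(z)G(x)],\qquad w'=w_U+w_V/\rho .$$

*Parts 1 and 2.* Call an index $a$ *heavy* at $y$ if $\Pr_z[x\in A_a]\ge\tau$, and *light* otherwise. Let $H_j(y)$ and $E_j(y)$ be the contributions of the heavy and light indices to
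$$G_j(y)=\sum_a\mathbb E_z[h_j(z)\psi_a(x)]\,v_a.$$

At most $t/\tau$ indices are heavy at any $y$. By Markov's inequality, each index is heavy on a set of measure at most $\eta/\tau$. Applying (4) to each $\psi_a$ and averaging over $y$ gives the energy bound. This proves part 1.

For fixed $y$, the light part of $z\mapsto G(x)$ is $(t,\tau)$-sparse. Apply (4) to it, then Lemma A.1 with parameter $1/3$, and average over $y$. This proves part 2.

*Part 3.* The vector $z'=\rho z-\delta y_V$ is a standard Gaussian on $V$ independent of $x$. We have
$$z=\delta x_V+\rho z',\qquad\langle w',y\rangle=\langle w,x\rangle-\tfrac\delta\rho\langle w_V,z'\rangle.$$
Put $\kappa=\exp(-\delta^2|w_V|^2/2\rho^2)$, which lies in $[e^{-4m},1]$. For $\xi\in V$,
$$\mathbb E_{z'}\Big[e^{\langle\xi,z\rangle-|\xi|^2/2}\,e^{i\delta\langle w_V,z'\rangle/\rho}\Big]=\kappa\,e^{\delta\langle\xi,x_V\rangle-\delta^2|\xi|^2/2}\,e^{i\delta\langle\xi,w_V\rangle}.$$
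Comparing the terms of degree $m$ in $\xi$ shows that $\widehat{G_j}(w')=\langle q_j,\mathcal T\rangle$, where $\mathcal T$ is the $\mathbb C^n$-valued tensor
$$\mathcal T=\frac\kappa{\sqrt{m!}}\sum_{b=0}^m\binom mb\delta^b\;\mathbb E\big[G\overline{\chi_w}\otimes\mathrm{He}_b(x_V)\big]\otimes(i\delta w_V)^{\otimes(m-b)}.$$

The term $b=0$ is $\sigma_w\widehat G(w)\otimes u^{\otimes m}$, with $\sigma_w=\kappa(i\delta|w_V|)^m/\sqrt{m!}$. Since $\delta|w_V|\ge\sqrt m$, we have $|\sigma_w|\ge e^{-4m}$.

For the other terms, use (5), $\delta|w_V|\le2\sqrt m$ and $m^{m-b}b!/m!\le e^m$. Their sum has norm at most
$$\sum_{b\ge1}\binom mb\delta^b2^{m-b}e^{m/2}\,\|\Pi_{\le m}(G\overline{\chi_w})\|\le\delta\,5^m\,\|\Pi_{\le m}(G\overline{\chi_w})\|.$$
The Bessel property completes the proof. ∎

### 4.4 Proof of Theorem 4.1

Let
$$J=\lfloor5\log s/\log k\rfloor+1,\qquad\tau=k^{-1/(2J)}.$$
For $0\le i\le J$, let $\theta_i$ be the least nonnegative constant such that $\sum_{w\in\Gamma}|\widehat G(w)|^2\le\theta_i\mathcal E(G)$ whenever

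- $\Gamma\subset2^isB_d$ is separated, with $|\Gamma|\le sk^{-i/5}$;
- $G$ is $(\tau^{-i},\tau^{-i}e^{-\sqrt k})$-sparse.

We need $\theta_0\le\lambda^5$. We have $\theta_J=0$, because $sk^{-J/5}<1$. At every level, $\Gamma\subset s^2B_d$ and $G$ is $(\sqrt k,e^{-\sqrt k/2})$-sparse.

Fix $i<J$, and fix $\Gamma$ and $G$ at level $i$. Take $U,V$ from Lemma 4.2. By Lemma 4.3, the frequencies with $|w_V|\le k^{1/8}$ contribute at most $10k^{-1/2}\mathcal E(G)$. The others fall into $O(\log s)$ shells $r<|w_V|\le2r$ with $r\ge k^{1/8}$.

Let $\Gamma^*$ be any nonempty set of frequencies of $\Gamma$ in one shell. Apply Lemma 4.4 to the directions $u_w=w_V/|w_V|$, $w\in\Gamma^*$. This gives $m$, a family $(q_j)$, and a subset $I\subset\Gamma^*$. Define the lists
$$\Gamma_j=\{w\in\Gamma^*:\langle u_j,u_w\rangle^2\ge\beta/2\}.$$
By (2),
$$|\Gamma_j|\le4\beta^{-1}k^{-1/4}|\Gamma|\le k^{-1/5}|\Gamma|.$$

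Now apply Lemma 4.5. The map $w\mapsto w'$ does not decrease distances and at most doubles norms. So $\{w':w\in\Gamma_j\}$ and $H_j$ satisfy the conditions of level $i+1$. By (3),
$$\frac\beta4e^{-8m}\sum_{w\in I}|\widehat G(w)|^2\le\sum_j\sum_{w\in\Gamma_j}\big|\sigma_w\langle q_j,u_w^{\otimes m}\rangle\widehat G(w)\big|^2.$$

Each vector on the right is the sum of $\widehat{H_j}(w')$, $\widehat{E_j}(w')$ and an error controlled by Lemma 4.5(3). Bound the first kind of term using $\theta_{i+1}$ and Lemma 4.5(1). Bound the other two using Lemma A.2 with parts (2) and (3) of Lemma 4.5. The right side is then at most
$$3\Big(\theta_{i+1}+2\cdot3^m(\sqrt\tau+k^{-1/2})+4m25^mk^{-1/4}\Big)\mathcal E(G).$$
Since $\sqrt\tau\ge k^{-1/4}$ and $m<L$, we obtain
$$\sum_{w\in I}|\widehat G(w)|^2\le e^{O(L)}(\theta_{i+1}+\sqrt\tau)\,\mathcal E(G).$$

The set $I$ contains at least a $\beta/4$ fraction of $\Gamma^*$. Removing it and repeating exhausts a shell in $O(\beta^{-1}\log s)=e^{O(L)}$ steps. Summing over these steps, the shells, and the frequencies near $U$ gives
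$$\theta_i\le e^{CL}(\theta_{i+1}+\sqrt\tau)$$
for an absolute constant $C$. Hence $\theta_0\le Je^{CLJ}k^{-1/(4J)}$.

For large $k$ we have $J\le6c_1\log^{1/5}k$ and $L\le2\sqrt{c_1}\log^{3/5}k$. Therefore
$$\log\theta_0\le\log J+\Big(12Cc_1^{3/2}-\frac1{24c_1}\Big)\log^{4/5}k .$$
Choose $c_1$ so that the bracket is at most $-6$. Then $\theta_0\le\lambda^5$. ∎

## 5 Conclusion

We have shown that a second hidden layer can reduce the size of a generator superpolynomially, even when the shallow generator chooses its own latent dimension and needs only constant accuracy. The obstruction applies to every scattered distribution.

Several questions remain open. Our bound is superpolynomial but not exponential; is $\exp(k^{\Omega(1)})$ the truth? The bound limits the weights as well as the width, and it assumes an affine output layer, as in the model of [LGMRA17]. Can the limit on the weights be removed for ReLU nets? Finally, we do not separate compositions of $l$ and $l+1$ Barron functions for $l\ge2$. For large $l$, a result in our regime of polynomial parameters and constant error would meet the circuit complexity barriers of [VS20].

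## A Background from Gaussian analysis

We use the following standard facts; see [Jan97].

The operator $T_\rho$ multiplies the Hermite component of degree $m$ by $\rho^m$. Hypercontractivity states that $\|T_\rho f\|_2\le\|f\|_{1+\rho^2}$. It also gives $\|f\|_4\le3^{m/2}\|f\|_2$ for polynomials of degree at most $m$.

The symmetric Hermite tensors are defined by
$$e^{\langle\xi,z\rangle-|\xi|^2/2}=\sum_m\frac{\langle\xi^{\otimes m},\mathrm{He}_m(z)\rangle}{m!}.$$
The map $q\mapsto\langle q,\mathrm{He}_m\rangle/\sqrt{m!}$ is an isometry from symmetric $m$-tensors onto the Hermite space of degree $m$. In particular, for any subspace $V$,
$$\big|\mathbb E[f(x)\otimes\mathrm{He}_m(x_V)]\big|\le\sqrt{m!}\,\|\Pi_{\le m}f\|.\tag{5}$$

The weight of $\chi_w$ at degree $m$ is the Poisson probability $e^{-|w|^2}|w|^{2m}/m!$. Markov's inequality therefore gives
$$\|\Pi_{\le D}\chi_w\|^2\le2^De^{-|w|^2/2},\qquad\|\chi_w-\Pi_{\le D}\chi_w\|^2\le2^{-D}e^{|w|^2}.\tag{6}$$

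**Lemma A.1.** Let $Y$ be a probability space, possibly a single point. Let $G$ be $(t,\eta)$-sparse on the product of $Y$ with $(\mathbb R^d,\gamma)$. For $0<\rho<1$,
$$\|\Pi_{\le m}\mathbb E_YG\|^2\le\rho^{-m}\Big(\eta^{(1-\rho)/(1+\rho)}+\frac tk\Big)\mathcal E(G).$$

*Proof.* Let $x=(y,z)$ and $x'=(y',z')$, where $y,y'$ are independent and $z,z'$ are $\rho$-correlated. Then
$$\rho^m\|\Pi_{\le m}\mathbb E_YG\|^2\le\mathbb E\langle G(x),G(x')\rangle.$$
Expand the right side in the $v_a$. By hypercontractivity, Jensen and Hölder, the diagonal term of index $a$ is
$$\|T_{\sqrt\rho}\,\mathbb E_Y\psi_a\|^2\le\|\psi_a\|_{1+\rho}^2\le\eta^{(1-\rho)/(1+\rho)}\|\psi_a\|^2.$$
The off-diagonal terms total at most
$$\frac1k\,\mathbb E\Big[\sum_a|\psi_a(x)|\sum_{a'}|\psi_{a'}(x')|\Big]\le\frac1k\,\mathbb E\Big(\sum_a|\psi_a(x)|\Big)^2\le\frac tk\,\mathcal E(G).\qquad∎$$

**Lemma A.2.** Let $\Gamma$ be separated, with $|\Gamma|\le s$, and let $0\le m\le L$. Every $G\in L^2(\gamma;\mathbb C^n)$ satisfies
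$$\sum_{w\in\Gamma}\|\Pi_{\le m}(G\overline{\chi_w})\|^2\le2\|G\|^2 .$$
For $m=0$ the left side is $\sum_w|\widehat G(w)|^2$.

*Proof.* It suffices to treat scalar $G$. Choose polynomials $f_w$ of degree at most $m$ and norm $1$ with $|\langle G,\chi_wf_w\rangle|=\|\Pi_{\le m}(G\overline{\chi_w})\|$. For distinct $w,\tilde w\in\Gamma$, hypercontractivity and (6) give
$$|\langle\chi_wf_w,\chi_{\tilde w}f_{\tilde w}\rangle|\le\|\Pi_{\le2m}\chi_{w-\tilde w}\|\,\|f_w\|_4\|f_{\tilde w}\|_4\le6^me^{-\log^2s/4}\le1/s.$$
So the Gram matrix of the functions $\chi_wf_w$ has operator norm at most $2$, which proves the claim. ∎

## B Omitted proofs

### B.1 Proof of Lemma 2.4

Replace the expectation in Definition 2.2 by an average of $\lceil S^4\rceil$ independent samples. Since $\|\varphi_\theta(\langle u_\theta,\cdot\rangle)\|\le1$, the expected squared error is at most $S^{-2}$. Fix a sample with error at most $1/S$.

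For each sampled $\varphi$, extend its restriction to $[-S,S]$ by reflection to a 1-Lipschitz function $\tilde\varphi$ of period $4S$. Then $|\tilde\varphi|\le S$ and $|\varphi(t)-\tilde\varphi(t)|\le2|t|\,\mathbf 1[|t|>S]$.

Jackson's theorem says that a 1-Lipschitz function of period $T$ is uniformly within $O(T/N)$ of a trigonometric polynomial of period $T$ and degree $N$. Take $N=\lfloor S^4\rfloor$. The resulting polynomial is within $S^{-2}$ of $\varphi$ in $L^2(\gamma)$. It has at most $2S^4+1$ terms, with frequencies at most $2S^3$ and coefficients at most $S+1$ in modulus.

Substituting these polynomials adds at most $1/S$ to the error. The result has $O(S^8)$ terms and coefficient sum at most $|b|+O(S^6)$. Finally, $|b|\le\|F\|+S$. ∎

### B.2 Proof of Theorem 3.3

We may assume that the $w_j$ are distinct. We cluster them, split $P$ along the clusters, and apply Theorem 4.1 to the cluster centers.

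**Step 1: clustering.** Let $R_h=(\log s)^{2h+1}$ for $0\le h\le L$. All these radii are $k^{o(1)}$.

A *pass* begins with all unassigned frequencies available. Pick an available frequency $w$, and let $n_h$ count the available frequencies within distance $R_h$ of it. Since $1\le n_0\le n_L\le s$, some $h<L$ has $n_{h+1}\le s^{1/L}n_h$. Assign the available frequencies within distance $R_h$ to a new cluster $\mathcal C$, with center $w_{\mathcal C}=w$ and radius $R_{\mathcal C}=R_h$. Make all frequencies within distance $R_{h+1}$ unavailable. Continue until nothing is available.

A pass assigns at least an $s^{-1/L}\ge e^{-L}$ fraction of the unassigned frequencies. So $e^{O(L)}$ passes assign them all. Group the clusters by pass and by $h$. This gives $e^{O(L)}$ *families*. Within a family, the clusters have a common radius $R$, and their centers are more than $R\log^2s$ apart.

**Step 2: splitting $P$.** We claim that $P=\sum_{\mathcal C}P_{\mathcal C}$, where, with $D_{\mathcal C}=9R_{\mathcal C}^2$,
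$$\sum_{\mathcal C}\|P_{\mathcal C}\|^2\le\|P\|^2,\qquad\big\|(1-\Pi_{\le D_{\mathcal C}})(P_{\mathcal C}\overline{\chi_{w_{\mathcal C}}})\big\|\le s^{-3}\sum_j|p_j|.\tag{7}$$

Let $g$ be the square root of the Gaussian density. Consider the unitary Fourier transform
$$\mathcal F\phi(\xi)=(4\pi)^{-d/2}\int\phi(x)e^{-i\langle\xi,x\rangle/2}dx.$$
It satisfies $\mathcal Fg=g$, and it turns multiplication by $\chi_w$ into translation by $2w$. The map $f\mapsto\mathcal F(fg)/g$ is unitary on $L^2(\gamma)$ and preserves each Hermite space.

For $\zeta\sim\gamma$, let $\Psi_{\mathcal C}(\xi)$ be the probability that the point of $\{2w_j\}$ nearest to $\xi+\zeta$ belongs to $2\mathcal C$. These functions are nonnegative and sum to $1$. Define $P_{\mathcal C}$ by
$$\mathcal F(P_{\mathcal C}g)=\Psi_{\mathcal C}\,\mathcal F(Pg)=\sum_jp_j\Psi_{\mathcal C}(\xi)\,g(\xi-2w_j).$$
Then $\sum_{\mathcal C}P_{\mathcal C}=P$. The first inequality in (7) follows from $\sum_{\mathcal C}\Psi_{\mathcal C}^2\le1$.

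For the second, write $R=R_{\mathcal C}$ and $u=w_j-w_{\mathcal C}$. After translating by $2w_{\mathcal C}$ and dividing by $g$, it suffices to show that
$$\Theta_j(\xi)=\Psi_{\mathcal C}(\xi+2w_{\mathcal C})\,e^{\langle u,\xi\rangle-|u|^2}$$
has $L^2(\gamma)$ norm at most $s^{-3}$ above degree $9R^2$. There are two cases.

*Case $|u|>2R$.* Every frequency of $\mathcal C$ is at distance more than $R$ from $w_j$. With $\zeta'\sim\gamma$, a union bound over $\mathcal C$ gives
$$\|\Theta_j\|^2\le\mathbb E\,\Psi_{\mathcal C}(2w_j+\zeta')\le s\Pr[N(0,2)\ge R]\le se^{-R^2/4}.$$

*Case $|u|\le2R$.* Write $\Psi_{\mathcal C}(\xi+2w_{\mathcal C})=\mathbb Ef(\xi+\zeta)$ with $0\le f\le1$. Shifting the Gaussian gives
$$\Theta_j(\xi)=\mathbb E\tilde f(\xi+\zeta),\qquad\tilde f(x)=f(x-u)\,e^{\langle u,x\rangle-3|u|^2/2}.$$
Thus $\Theta_j=T_{1/\sqrt2}\big[\tilde f(\sqrt2\,\cdot)\big]$, and $\|\tilde f(\sqrt2\,\cdot)\|\le e^{|u|^2/2}\le e^{2R^2}$. The norm of $\Theta_j$ above degree $9R^2$ is at most $2^{-9R^2/2}e^{2R^2}\le e^{-R^2}$.

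Both bounds suffice because $R\ge\log s$. This proves (7).

**Step 3: one family.** Fix a family of radius $R$. Put $D=9R^2$, $\delta^2=1/(2D)$ and $\rho^2=1-\delta^2$. Let $G_y(z)=G(\rho y+\delta z)$. Since $\rho^{2D}\ge1/2$,
$$\|\Pi_{\le D}(G\overline{\chi_w})\|^2\le2\|T_\rho(G\overline{\chi_w})\|^2=2\,\mathbb E_{y\sim\gamma}|\widehat{G_y}(\delta w)|^2.$$
The points $\delta w_{\mathcal C}$ of this family lie in $sB_d$. They are separated, since their distances are at least $\log^2s/\sqrt{18}$.

Let $A_a=G^{-1}(v_a)$ and $\pi_a=T_\rho\mathbf 1_{A_a}$. Then $\pi_a(y)$ is the probability that $G_y=v_a$. Split $G_y=G'_y+G''_y$, where $G'_y$ retains the values $v_a$ with $\pi_a(y)\le e^{-\sqrt k}$. The map $G'_y$ is $(1,e^{-\sqrt k})$-sparse with energy at most $1$. By hypercontractivity and $\delta^2=k^{-o(1)}$,
$$\mathbb E_y\|G''_y\|^2\le e^{\sqrt k}\sum_a\|\pi_a\|^2\le e^{\sqrt k}\sum_a\gamma(A_a)^{2/(1+\rho^2)}\le e^{\sqrt k}\,2^{-k\delta^2/2}\le\lambda^5.$$
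Apply Theorem 4.1 to $G'_y$ and Lemma A.2 to $G''_y$. This gives
$$\sum_{\mathcal C\text{ in the family}}\|\Pi_{\le D}(G\overline{\chi_{w_{\mathcal C}}})\|^2\le12\lambda^5.$$

**Step 4: conclusion.** Summed over the $e^{O(L)}$ families, the last bound is at most $\lambda^4$. There are at most $s$ clusters, and $\|G\|=1$. By (7) and Cauchy–Schwarz,
$$|\mathbb E\langle P,G\rangle|\le\sum_{\mathcal C}\|P_{\mathcal C}\|\,\|\Pi_{\le D_{\mathcal C}}(G\overline{\chi_{w_{\mathcal C}}})\|+s^{-2}\sum_j|p_j|\le\lambda^2\|P\|+s^{-2}\sum_j|p_j|.\qquad∎$$
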